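# Relating Rademacher Penalties and Uniform Deviations to Gaussian Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a Gaussian process describes the whole distribution of a Rademacher penalty, and of the uniform deviation that the penalty is meant to bound. Take a sum of $n$ independent centered vectors in $[-1,1]^N$, add an arbitrary drift, and consider the largest coordinate. We couple this maximum with its Gaussian counterpart so that the difference has an exponential tail at the scale $\kappa\ln(e+n/\kappa)$, where $\kappa=1+\ln N$. Nothing is assumed about variances or correlations. For $N\le 2^n$ the scale is optimal up to the factor $\ln(e+n/\kappa)$. The theorem extends to all real Lipschitz functions that are affine on each of $N$ convex pieces.

For a countable class of VC dimension $d\le n$ and any distribution, this couples the uniform deviation with a Gaussian supremum at the scale $d\ln^2(en/d)/n$. For fixed $d$, that is the Komlós–Major–Tusnády rate up to one logarithm. We deduce that for $\delta\le1/2$, half of the conditional $(1-\delta)$-quantile of the Rademacher penalty, plus $O(d\ln^2(en/d)\ln(n/\delta)/n)$, is a valid penalty at confidence $1-\delta$. With high probability it exceeds no valid VC penalty by more than a remainder of that order.

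**Key Words and Phrases:** Rademacher Penalization, Generalization Error Analysis, Gaussian Coupling, Empirical Processes, Convex Partitions

## 1 Introduction

Rademacher bounds [4, 18] replace the worst-case penalty of a VC bound by a quantity measured on the learning sample. Kääriäinen [17] compared the two by regarding the classifiers, restricted to the sample, as points of the Hamming cube. The tail of the Rademacher penalty is then the volume of a union of balls. By adding up the volumes of the balls, he recovered a VC bound whose penalty is essentially $\sqrt2$ times the best one he compared it with. He traced the advantage of Rademacher penalties to the two things this computation discards: the true number of balls, and their overlaps. His argument does not say what the overlaps are worth. It also leaves constant factors between the VC bound, the Rademacher bound, and the deviation that both estimate.

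A Gaussian approximation can settle these points if it is accurate enough and holds at all confidence levels. For thresholds on the line, Komlós, Major and Tusnády [19] coupled the empirical errors with a Gaussian process at the scale $(\ln n)/n$, with exponential tails. Beck [5] showed that no such coupling of the whole process exists even for discs in the plane. Chernozhukov, Chetverikov and Kato [10] therefore coupled only the supremum. They allow general VC type classes and a drift. In our normalization their error is $n^{-2/3}$ up to logarithms, and it grows polynomially in the inverse failure probability. For the means of Rademacher and Gaussian penalties over $N$ classifiers, a comparison of Talagrand gives the error $((\ln N)/n)^{3/4}$; see [25].

Recently, Berry–Esseen bounds of order $n^{-1/2}$, up to logarithms, were proved for rectangles under arbitrary correlations [3, 11, 21]. These are the closest results to ours. They bound an additive error in probability, so they give no information on events of probability below $n^{-1/2}$. They also depend on a lower bound for the variances, which fails for classifiers with small error.

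In this paper we couple the maximum of $N$ sums of $n$ bounded independent terms with its Gaussian counterpart at the scale $(1+\ln N)\ln(en)$. The coupling has exponential tails, permits any drift, and needs no condition on the covariance (Theorem 1). It has three consequences.

- The volume of a union of $N$ Hamming balls is determined by the radii and the pairwise distances of the centers, up to a small change in radius and a small additive error (Corollary 1). The number of balls enters only through this change.
- For every countable VC class, the uniform deviation can be coupled at the rate of [19], up to one logarithm (Theorem 2).
- Quantiles of Rademacher penalties give error bounds with no constant-factor loss, up to an additive term of order $d/n$ times logarithms (Theorem 3).

The main new ingredient concerns partitions of Gaussian space into $K$ convex cells. Learning the cell of a Gaussian vector reduces its total variance, and we show that this reduction has an exponential tail at the scale $\ln K$.

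Several other ingredients are borrowed. The quantity $L(A)$ below is a version of the total convex influence of [12]. Bounding Gaussian boundary terms by the number of facets goes back to Nazarov [22], and was extended to faces of codimension two and three in [15]. Lemma 1 combines known facts about Stein kernels [8, 24]. Replacing a random subset of the summands follows the randomized Lindeberg method of [13].

## 2 Background

The learning sample $S$ consists of $n$ independent examples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,+1\}$. The class $F$ of classifiers is assumed countable, to avoid questions of measurability. We write $\ell_f(x,y)=1_{\{f(x)\ne y\}}$, and $\epsilon(f)$ and $\hat\epsilon(f)$ for the true and empirical means of $\ell_f$. The $\sigma_i$ are independent fair signs. The letters $C,c$ denote positive absolute constants that may change between occurrences.

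**Definition 1** *The uniform deviation, the Rademacher penalty and the centered Rademacher penalty are*

$$D_n=\sup_{f\in F}\big(\epsilon(f)-\hat\epsilon(f)\big),\qquad R_n=\sup_{f\in F}\frac1n\sum_i\sigma_if(x_i),\qquad \bar R_n=\sup_{f\in F}\frac1n\sum_i\sigma_i\big(\hat\epsilon(f)-\ell_f(x_i,y_i)\big).$$

*For a real random variable $U$ let $q_\delta(U)=\inf\{\theta\mid\mathbb P(U>\theta)\le\delta\}$. We write $q_\delta(U|S)$ for the same quantile conditionally on $S$.*

Thus $q_\delta(D_n)$ is the smallest deterministic penalty that is valid for $P$ at confidence $1-\delta$. Every VC penalty is an upper bound for it. The Rademacher bound in [17] uses the penalty $R_n+3\sqrt{\ln(2/\delta)/(2n)}$.

**Definition 2** *For a random element $U$ of a finite-dimensional normed space let $\|U\|_*=\sup_{p\ge1}(\mathbb E\|U\|^p)^{1/p}/p$. Let $\operatorname{dist}(U,V)$ be the infimum of $\|U-V\|_*$ over all couplings of the laws of $U$ and $V$.*

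Gluing couplings shows that $\operatorname{dist}$ satisfies the triangle inequality. By tightness and Fatou's lemma, the infimum is attained and $\operatorname{dist}$ is lower semicontinuous under weak convergence. Markov's inequality gives $\mathbb P(\|U\|>et\|U\|_*)\le e^{-t}$ for $t\ge1$. Conversely, $\mathbb Ee^{\|U\|}\le e^a$ with $a\ge1$ implies $\|U\|_*\le Ca$.

**Definition 3** *A map between finite-dimensional spaces has $K$ pieces if its domain can be partitioned into at most $K$ convex Borel sets, on each of which the map is affine.*

The basic example is $h(x)=\max_{j\le N}(x_j+a_j)$. It is 1-Lipschitz for the maximum norm, and it has $N$ pieces, indexed by the first maximizing coordinate.

We write $g$ for a standard Gaussian variable or vector, $\gamma$ for its law, $\varphi$ for its density, and $\Phi$ for the normal distribution function. Besides the inequalities of Hoeffding, Slepian and Dudley [20], we use the following known results.

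**(F1)** If $F$ has VC dimension at most $d$, it induces at most $(em/d)^d$ labelings of $m\ge d$ points. A subset that is $u$-separated in the metric $P(f\ne f')$, where $0<u\le1$, has at most $e(d+1)(2e/u)^d$ elements [16].

**(F2)** Suppose a countable family of sets has at most $H$ traces on any $2n$ points. Then with probability at least $1-\eta$, each of its sets $A$ contains at most $2nP(A)+4\ln(4H/\eta)$ sample points. This follows from [6, Theorem 5.1].

**(F3)** Marginals of log-concave functions are log-concave [23].

**(F4)** A real $a$-Lipschitz function of a standard Gaussian vector has the law of $\Psi(g)$ for some nondecreasing $a$-Lipschitz $\Psi:\mathbb R\to\mathbb R$. This is a form of Gaussian isoperimetry [20].

**(F5)** For convex sets $A,A'$ of positive measure, $\Phi^{-1}\gamma(\frac{A+A'}2)\ge\frac12\Phi^{-1}\gamma(A)+\frac12\Phi^{-1}\gamma(A')$ [14].

**(F6)** For measurable $\chi:\mathbb R\to[-1,1]$, the equation $u'(x)-xu(x)=\chi(x)-\mathbb E\chi(g)$ has an absolutely continuous solution with $|u'|\le4$ [9, Lemma 2.4].

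**(F7)** Let $Q$ be a bounded function of independent variables, and let $Q_i$ not depend on the $i$th variable. For real $s$,

$$\operatorname{Ent}(e^{sQ})\le\sum_i\mathbb E\big[e^{sQ}\big(e^{-s(Q-Q_i)}+s(Q-Q_i)-1\big)\big]$$

[7, Theorem 6.6]. If $|Q-Q_i|\le4$ and $\sum_i(Q-Q_i)^2\le v$, Herbst's argument therefore gives $\ln\mathbb Ee^{s(Q-\mathbb EQ)}\le vs^2$ for $|s|\le1/4$.

**(F8)** Let $\mu_s$ be a weakly continuous curve of probability measures on $\mathbb R^k$, with $s$ in a compact interval. Let $v_s(x)$ be a Borel vector field with $\iint|v_s|^2d\mu_s\,ds<\infty$. Suppose that $\frac d{ds}\int\psi\,d\mu_s=\int\langle\nabla\psi,v_s\rangle\,d\mu_s$ in the sense of distributions, for all $\psi\in C_c^\infty$. Then there is a random absolutely continuous path $\omega$ such that $\omega_s$ has law $\mu_s$ for all $s$, and $\dot\omega_s=v_s(\omega_s)$ for almost all $s$ [1, Theorem 8.2.1].

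## 3 Deriving a Gaussian Coupling from the Number of Pieces

We will replace the summands gradually by conditionally Gaussian ones. The speed at which this moves the law of $h$ is governed by conditional means of $\chi(g_i)$, where $\chi$ is a measurable function satisfying

$$|\chi|\le1,\qquad \mathbb E\chi(g)=\mathbb E\,g\chi(g)=0.\tag{1}$$

The first lemma bounds such a mean in terms of two moments.

**Lemma 1** *Let $\chi$ satisfy (1). Let $U$ have mean $\mu$ and variance $v$. Suppose that $U$ is constant, or has a density $\rho$ with $\rho/\varphi$ log-concave. Then $|\mathbb E\chi(U)|\le4(\mu^2+1-v)$.*

**Proof.** The constant case is trivial. Otherwise let

$$\tau(x)=\int_x^\infty(y-\mu)\rho(y)\,dy=\int_0^\infty\!\!\int_0^\infty(a+b)\rho(x+a)\rho(x-b)\,da\,db.$$

Log-concavity of $\rho/\varphi$ gives $\rho(x+a)\rho(x-b)\le\rho(x)\rho(x+a-b)e^{-ab}$. The substitution $(a,b)\mapsto(a-b,ab)$ has Jacobian $a+b$. Hence $0\le\tau\le\rho$. For Lipschitz $u$ we have $\operatorname{Cov}(U,u(U))=\int u'\tau$, and in particular $\int\tau=v$.

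By (F6), choose $u$ with $|u'|\le4$ and $u'(x)-(x-\mu)u(x)=\chi(x)-\mathbb E\chi(g+\mu)$. Then

$$|\mathbb E\chi(U)-\mathbb E\chi(g+\mu)|=\Big|\int u'(\rho-\tau)\Big|\le4(1-v).$$

By (1), the function $\mu\mapsto\mathbb E\chi(g+\mu)$ and its derivative vanish at $0$. Its second derivative is at most $\mathbb E|g^2-1|\le2$ in absolute value. Thus $|\mathbb E\chi(g+\mu)|\le\mu^2$. □

For a convex set $A\subset\mathbb R^m$ of positive measure, put

$$L(A)=m-\mathbb E\big[|g|^2\,\big|\,g\in A\big]=\frac d{dt}\ln\gamma(tA)\Big|_{t=1}.$$

The next lemma says that if the measure of a polyhedron with few facets starts to grow quickly under dilation, it keeps growing.

**Lemma 2** *Let $A\subset\mathbb R^m$ be an intersection of at most $K-1$ closed half-spaces, with $\beta=\gamma(A)>0$. Let $p\ge1$ be an integer and let $0<\alpha\le1$. If $L=L(A)\ge8p$, then*

$$\gamma((1+\alpha)A)\ge\frac\beta4\left(\frac{\beta}{4(K+1)^p}\right)^{8\alpha}\left(\frac{\alpha L}{4p}\right)^p.$$

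**Proof.** Write $A=\{x\mid\langle u_j,x\rangle\le b_j\text{ for all }j\}$ and form the cone

$$\Gamma=\{(x,t)\mid t\ge0,\ \langle u_j,x\rangle\le tb_j\text{ for all }j\}.$$

Its section at height $t>0$ is $tA$. Call a face of $\Gamma$ *flat* if it lies in $\{t=0\}$. For any other face $G$, let $z(G)$ be the point of $\{x\mid(x,1)\in G\}$ nearest to the origin. Then

$$\langle x,z(G)\rangle\ge t|z(G)|^2\qquad\text{for all }(x,t)\in G.\tag{2}$$

For $t>0$ this is the nearest point property, and $t=0$ follows by a limit.

*A decomposition.* Moving from a point of $G$ in the direction $-(z(G),1)$, we leave $G$ through a facet $G'$ that does not contain $(z(G),1)$. Thus $G$ is the union of the corresponding cones $G'+\mathbb R_+(z(G),1)$, and their overlaps have lower dimension. This is one step of a pulling triangulation.

Apply this step to $\Gamma$, then to the facets obtained, and so on. Make $p+1$ steps, but stop early at flat faces. This cuts $\Gamma$ into cones

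$$G_{s+1}+\mathbb R_+(z_0,1)+\dots+\mathbb R_+(z_s,1),\qquad \Gamma=G_0\supset\dots\supset G_{s+1},\quad z_l=z(G_l).$$

Here $G_l$ has codimension $l$, the sum is direct, and $s\le p$. If $s<p$, then $G_{s+1}$ is flat.

Almost every point of $\Gamma$ therefore has a unique representation $(y,\tau)+w(z,1)$ with $(y,\tau)\in G_{s+1}$, $w>0$, and $z$ in the simplex with vertices $z_0,\dots,z_s$. On each cone, Lebesgue measure is a constant multiple of $w^s\,dw\,dz\,d(y,\tau)$. On its section at height $t$, Lebesgue measure is thus the image under $x=y+(t-\tau)z$ of the same multiple of $1_{\{\tau<t\}}(t-\tau)^s\,dz\,d(y,\tau)$. This holds for almost all $t$ by Fubini's theorem, and then for all $t>0$ by scaling.

Let $\mathbb P_A$ and $\mathbb E_A$ refer to $g$ conditioned on $A$, and let $y,\tau,w,z,s$ be the quantities attached to $(g,1)$. Changing the height from $1$ to $1+u>0$, with $(y,\tau,z)$ fixed, gives

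$$\gamma((1+u)A)\ge\beta\,\mathbb E_A\left[1_{\{w+u>0\}}\Big(1+\frac uw\Big)^s\frac{\varphi(g+uz)}{\varphi(g)}\right].\tag{3}$$

*Shrinking.* By (F3), $\ln\gamma(tA)$ is concave in $t$, so $\gamma((1-1/L)A)\le\beta/e$. By (2), $\langle y,z\rangle\ge0$. Since $g=y+wz$, we get $|g+uz|\le|g|$ for $-w\le u\le0$. Now (3) with $u=-1/L$ yields

$$\frac1e\ge\frac34\,\mathbb P_A\Big(w\ge\frac{4p}L\Big).$$

So $w<4p/L\le1/2$ with $\mathbb P_A$-probability at least $1/2$. On this event $\tau=1-w>1/2$, and hence $s=p$.

*Stretching.* The cone $\Gamma$ has at most $(K+1)^p$ faces of codimension at most $p$. Define $a>0$ by $a^2=2\ln(4(K+1)^p/\beta)$. By the union bound, with $\mathbb P_A$-probability at least $3/4$ we have $\langle g,z(G)\rangle\le a|z(G)|$ for all such faces that are not flat.

Both events hold with $\mathbb P_A$-probability at least $1/4$. Suppose they do. By (2), the $z_l$ have nonnegative inner products with each other, and so

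$$\langle g,z_l\rangle\ge\langle y,z_l\rangle\ge\tau|z_l|^2\ge|z_l|^2/2.$$

It follows that $|z_l|\le2a$ and $\langle g,z_l\rangle\le2a^2$. The same bounds hold for $z$, so $\varphi(g+\alpha z)/\varphi(g)\ge e^{-4a^2\alpha}$. Also $(1+\alpha/w)^p\ge(\alpha L/(4p))^p$. The claim is now (3) with $u=\alpha$. □

The cells of a partition cannot all keep growing, because their dilates still have total measure one. This gives the key estimate.

**Lemma 3** *Let $h:\mathbb R^m\to\mathbb R^k$ have $K$ pieces, where $k\ge1$, and put $\kappa=k+\ln K$. Let $J$ be the index of the piece containing $g$. If $\chi$ satisfies (1), then*

$$\Big\|\sum_{i=1}^m\big|\mathbb E[\chi(g_i)\mid J,h(g)]\big|\Big\|_*\le C\kappa.$$

**Proof.** Discard the pieces with empty interior, and separate each remaining piece from each of the others by a hyperplane. Since the pieces cover the space up to a null set, the closure $A_j$ of each is an intersection of at most $K-1$ half-spaces.

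Let $E_j$ be the kernel of the linear part of $h$ on the $j$th piece, so that $r_j=\dim E_j^\perp\le k$. Let $y$ be the projection of $g$ onto $E_J^\perp$. Conditioning on $(J,h(g))$ is the same as conditioning on $(J,y)$. Given $(J,y)=(j,y)$, the vector $g-y$ is a standard Gaussian vector of $E_j$ conditioned on the polyhedron

$$A_{j,y}=\{x\in E_j\mid x+y\in A_j\}.$$

Let $\beta=\gamma(A_{j,y})$ and $L=L(A_{j,y})$, both computed in $E_j$. The pair $(J,y)$ has density $\beta\,\varphi(y)$. Consequently $U=\ln(1/\beta)+|y|^2/4$ satisfies

$$\mathbb Ee^U\le K2^{k/2}\le e^\kappa.\tag{4}$$

The conditional mean $\nu$ of $g-y$ satisfies $|\nu|^2\le2\ln(1/\beta)$, because Jensen's inequality gives $e^{|\nu|^2}\le e^{|\nu|^2/2}/\beta$.

Conditionally, each $g_i$ is a shift of a one-dimensional marginal of $g-y$, scaled by a factor in $[0,1]$. By (F3), Lemma 1 applies to it. Summing over $i$,

$$\sum_i\big|\mathbb E[\chi(g_i)\mid J,y]\big|\le4\big(r_J+L+|y|^2+2|\nu|^2\big)\le4(k+4U+L).$$

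By (4), it remains to show that $\|\max(L,0)\|_*\le C\kappa$.

Take $\alpha=1/(8\kappa)$ and an even integer $p\ge2$. Since $K+1\le e^\kappa$, Lemma 2 shows that whenever $L\ge8p$,

$$\beta^{1+8\alpha}L^p\le16(32e\kappa p)^p\,\gamma((1+\alpha)A_{j,y}).$$

Moreover $e^{-U/\kappa}=\beta^{8\alpha}e^{-2\alpha|y|^2}$ and $e^{-2\alpha|y|^2}\varphi(y)\le(1+\alpha)^{r_j}\varphi((1+\alpha)y)$. Integrating over $y$ and summing over $j$, we obtain

$$\mathbb E\big[L^pe^{-U/\kappa}1_{\{L\ge8p\}}\big]\le16(32e\kappa p)^p\sum_j\gamma((1+\alpha)A_j)=16(32e\kappa p)^p.$$

By (4) and Jensen's inequality, $\mathbb Ee^{U/\kappa}\le e$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\big[L^{p/2}1_{\{L\ge8p\}}\big]\le4\sqrt e\,(32e\kappa p)^{p/2}.$$

As $p$ was an arbitrary even integer, the lemma follows. □

In the rest of this section, $h$ is a 1-Lipschitz map with $K$ pieces from a finite-dimensional normed space to a $k$-dimensional normed space, and $\kappa=k+\ln K$.

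**Lemma 4** *Let $(Y_i,V_i)$, $i\le n$, be independent pairs of bounded random vectors with $\|V_i\|\le b$. Suppose that $Y_i+3V_i$ and $Y_i-3V_i$ have the same law for each $i$. Let the $g_i$ be independent standard Gaussians, independent of the pairs. Then*

$$\operatorname{dist}\Big(h\Big(\sum_i(Y_i+V_i)\Big),\ h\Big(\sum_i(Y_i+g_iV_i)\Big)\Big)\le Cb\,\kappa\ln(e+n/\kappa).$$

**Proof.** Define $\chi$ by

$$\chi(x)\varphi(x)=1-\Phi(x)-1_{\{x<1\}}+\tfrac16\,1_{\{|x|<3\}}.$$

This function is bounded, by the Mills ratio inequality. For absolutely continuous $u$ whose derivative grows at most polynomially,

$$\mathbb Eu(g)-u(1)+\frac{u(3)-u(-3)}6=\mathbb E[u'(g)\chi(g)].\tag{5}$$

The left side vanishes for $u(x)=x$ and for $u(x)=x^2$. Hence a constant multiple of $\chi$ satisfies (1).

For $s\in[0,1]$, let $I$ contain each index independently with probability $s$, and put

$$W_s=\sum_{i\notin I}(Y_i+V_i)+\sum_{i\in I}(Y_i+g_iV_i).$$

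Fix $\psi\in C_c^\infty$. Let $u_i(x)$ be the value of $\psi(h(W_s))$ when the $i$th summand is replaced by $Y_i+xV_i$. Our hypothesis and independence give $\mathbb Eu_i(3)=\mathbb Eu_i(-3)$. The expectation $\mathbb E\psi(h(W_s))$ is a polynomial in $s$, and by (5), for $s>0$,

$$\frac d{ds}\mathbb E\psi(h(W_s))=\sum_i\mathbb E[u_i(g_i)-u_i(1)]=\sum_i\mathbb E[u_i'(g_i)\chi(g_i)]=\mathbb E\big\langle\nabla\psi(h(W_s)),\Xi_s\big\rangle.$$

Here

$$\Xi_s=\frac1s\sum_{i\in I}\chi(g_i)\,w_i,$$

and $w_i$ is the derivative of $h$ at $W_s$ in the direction $V_i$. The last equality uses that the event $\{i\in I\}$ is independent of $(u_i,g_i)$.

Condition on $I$ and on all pairs $(Y_i,V_i)$. As a function of $(g_i)_{i\in I}$, the value $h(W_s)$ has $K$ pieces. Almost surely this Gaussian vector lies in the interior of its piece. Hence the $w_i$, $i\in I$, exist, have norm at most $b$, and are determined by the index of the piece. By Lemma 3 and Jensen's inequality, the field $v_s(x)=\mathbb E[\Xi_s\mid h(W_s)=x]$ satisfies

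$$\|v_s(h(W_s))\|_*\le Cb\kappa/s.$$

A jointly Borel version is obtained by treating $s$ as a uniform random variable.

Let $s_0=\min(1,\kappa/n)$. By (F8) and Minkowski's inequality,

$$\operatorname{dist}(h(W_{s_0}),h(W_1))\le Cb\kappa\ln(1/s_0).$$

For the initial stretch we have $\|h(W_{s_0})-h(W_0)\|\le b\sum_{i\in I}|g_i-1|$. The last sum has exponential moment at most $e^{Cns_0}\le e^{C\kappa}$, so this stretch contributes at most $Cb\kappa$. □

The main theorem follows by applying Lemma 4 repeatedly.

**Theorem 1** *Let $X_1,\dots,X_n$ be independent centered random vectors in a finite-dimensional normed space, with $\|X_i\|\le1$. Let $W$ be their sum, and let $Z$ be the centered Gaussian vector with the covariance of $W$. Let $h$ be a 1-Lipschitz map with $K$ pieces into a normed space of dimension $k\ge1$, and put $\kappa=k+\ln K$. Then*

$$\operatorname{dist}(h(W),h(Z))\le C\kappa\ln(e+n/\kappa).$$

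*In particular, there is one coupling under which, for all $t\ge1$,*

$$\mathbb P\big(\|h(W)-h(Z)\|>Ct\,\kappa\ln(e+n/\kappa)\big)\le e^{-t}.$$

**Proof.** Take independent copies $X_i',X_i''$ of each $X_i$, and put

$$Y_i=\frac{5X_i+2X_i'-X_i''}6,\qquad V_i=\frac{X_i-2X_i'+X_i''}6.$$

Then $\|V_i\|\le1$. The vectors

$$Y_i+3V_i=\frac{4X_i-2X_i'+X_i''}3,\qquad Y_i-3V_i=\frac{X_i+4X_i'-2X_i''}3$$

have the same law, since their coefficients differ by a permutation. So Lemma 4 applies to $(Y_i,V_i)$ and to $(Y_i,-V_i)$. The two conditionally Gaussian sums it produces have the same law. Furthermore,

$$Y_i+V_i=X_i,\qquad Y_i-V_i=\tfrac23X_i+\tfrac23X_i'-\tfrac13X_i''.$$

Thus $W^{(1)}=\sum_i(Y_i-V_i)$ satisfies $\operatorname{dist}(h(W),h(W^{(1)}))\le C\kappa\ln(e+n/\kappa)$. It is a sum of $3n$ independent centered vectors of norm at most $2/3$. It has the covariance of $W$, because $4/9+4/9+1/9=1$.

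Repeating the construction gives sums $W^{(l)}$ of $3^ln$ independent centered vectors of norm at most $(2/3)^l$, all with this covariance. For every $l$,

$$\operatorname{dist}(h(W),h(W^{(l)}))\le C\kappa\sum_{j\ge0}(2/3)^j\ln(e+3^jn/\kappa)\le C\kappa\ln(e+n/\kappa).$$

By the Lindeberg central limit theorem, $W^{(l)}$ converges weakly to $Z$. Lower semicontinuity of $\operatorname{dist}$ completes the proof. □

Neither the dimension of the domain nor the covariance appears in the bound. For the maximum of $N$ coordinates with any drift, $\kappa=1+\ln N$. Any $k$ such maxima can be coupled jointly, with $\kappa=k(1+\ln N)$.

## 4 The Consequences for Rademacher and VC Bounds

We begin with the union of balls from [17]. Let $d_H$ be the normalized Hamming distance on $\{-1,+1\}^n$, let $B(c,r)$ be the closed ball with center $c$ and radius $r$, and let $\operatorname{Vol}$ be the uniform probability measure.

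**Corollary 1** *Let $c_1,\dots,c_N\in\{-1,+1\}^n$ and $r_1,\dots,r_N\in\mathbb R$. Put $\kappa=1+\ln N$, and for $t\ge1$ put $\rho=Ct\kappa\ln(e+n/\kappa)/n$. Define*

$$G(u)=\mathbb P\big(\langle g,c_j\rangle\ge n(1-2r_j-2u)\text{ for some }j\big).$$

*Then*

$$G(-\rho)-e^{-t}\le\operatorname{Vol}\Big(\bigcup_jB(c_j,r_j)\Big)\le G(\rho)+e^{-t}.$$

*If other centers $c_j'$ satisfy $d_H(c_j',c_l')\le d_H(c_j,c_l)$ for all $j,l$, then*

$$\operatorname{Vol}\Big(\bigcup_jB(c_j',r_j)\Big)\le\operatorname{Vol}\Big(\bigcup_jB(c_j,r_j+2\rho)\Big)+2e^{-t}.$$

**Proof.** A point $\sigma$ lies in the union exactly when $\max_j(\langle\sigma,c_j\rangle-n+2nr_j)\ge0$. So the first claim follows from Theorem 1. The variables $\langle g,c_j\rangle$ have covariances $n(1-2d_H(c_j,c_l))$. By Slepian's inequality, moving the centers closer together cannot increase $G$. The second claim follows by using the first one twice. □

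This separates the two sources of slack identified in [17]. The overlaps act through the pairwise distances, which together with the radii determine $G$. The number of classifiers then affects only the correction $\rho$.

We next turn to VC classes. Let $(B_f)_{f\in F}$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(\ell_f,\ell_{f'})$.

**Theorem 2** *Let $F$ be countable with VC dimension at most $d$, where $1\le d\le n$. For every distribution $P$ and every function $a:F\to\mathbb R$ that is bounded above,*

$$\operatorname{dist}\left(\sup_{f}\big(\epsilon(f)-\hat\epsilon(f)+a(f)\big),\ \sup_f\Big(\frac{B_f}{\sqrt n}+a(f)\Big)\right)\le C\,\frac{d\ln^2(en/d)}n.$$

**Proof.** Put $\Lambda=d\ln(en/d)$. Let $F_0$ be a maximal $(d/n)$-separated subset of $F$, and let $f^\circ\in F_0$ be nearest to $f$. By (F1), $\ln|F_0|\le C\Lambda$.

Let $T$ be the largest number of sample points on which some $f$ differs from $f^\circ$. The sets $\{f\ne f^\circ\}$ have probability at most $d/n$, and at most $(2en/d)^{2d}$ traces on $2n$ points. By (F2),

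$$\mathbb P\big(T>C(\Lambda+t)\big)\le e^{-t}\qquad(t>0).\tag{6}$$

Replacing $f$ by $f^\circ$ changes $n(\epsilon(f)-\hat\epsilon(f))$ by at most $T+d$.

On the Gaussian side, $\operatorname{Var}(B_f-B_{f'})\le P(f\ne f')$. Dudley's inequality and (F1) give

$$\sqrt n\,\mathbb E\sup_f|B_f-B_{f^\circ}|\le C\sqrt n\int_0^{\sqrt{d/n}}\sqrt{d\ln(e/u)}\,du\le C\Lambda.$$

Each $\sqrt n(B_f-B_{f^\circ})$ has variance at most $d$. By Gaussian concentration, $\sqrt n\sup_f|B_f-B_{f^\circ}|$ has $\|\cdot\|_*$ at most $C\Lambda$.

Up to errors of this size, $n$ times the two suprema are maxima over $f_0\in F_0$, with the drift $n\sup\{a(f)\mid f^\circ=f_0\}$. Apply Theorem 1 to $X_i=(\epsilon(f)-\ell_f(x_i,y_i))_{f\in F_0}$. Since $\kappa\le C\Lambda$, we have $\kappa\ln(e+n/\kappa)\le Cd\ln^2(en/d)$. □

To get an error bound, we must recover a Gaussian quantile from a single sample. For the rest of the section, fix $\delta\in(0,1/2]$ and put $\eta=\delta/(100n)$.

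Let $V$ be a $\sqrt n$-Lipschitz function of a standard Gaussian vector. Suppose that $U$ is coupled with $V$ so that $\mathbb P(|U-V|>u)\le10\eta$. Then

$$|q_{\delta'}(U)-q_\delta(V)|\le u+C\qquad\text{whenever }|\delta'-\delta|\le10\eta.\tag{7}$$

Indeed, $q_{\delta'}(U)$ lies between $q_{\delta'+10\eta}(V)-u$ and $q_{\delta'-10\eta}(V)+u$. By (F4), these two quantiles of $V$ differ from $q_\delta(V)$ by at most $C\sqrt n\,\eta/\delta\le C$.

**Lemma 5** *Let $X=(X_1,\dots,X_n)$ consist of i.i.d. vectors in $[-1,1]^N$, not necessarily centered. Let $Z$ be centered Gaussian with covariance $n\,\mathbb EX_1X_1^{\top}$. Put $U=\max_j\sum_i\sigma_iX_{ij}$, $\kappa=1+\ln N$ and $r=\kappa\ln(e+n/\kappa)\ln(1/\eta)$. With probability at least $1-\eta$,*

$$\big|q_{\delta'}(U|X)-q_\delta(\max_jZ_j)\big|\le Cr\qquad\text{whenever }|\delta'-\delta|\le\eta.$$

**Proof.** Let $M=\max_j\sum_ig_iX_{ij}$, and let $M_i$ be the same maximum with the $i$th term omitted. Let $\zeta$ be independent of everything else, with density $\lambda(x)=e^{-|x|/10}/20$. Put $Q=q_\delta(M+\zeta|X)$ and $Q_i=q_\delta(M_i+\zeta|X)$.

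We first show that $Q$ is concentrated. In the next three steps $X$ is fixed, and $\rho,\rho_i$ denote the densities of $M+\zeta$ and $M_i+\zeta$.

*The density at $Q$.* We have

$$|\delta-\mathbb P(M>Q)|\le\tfrac12\mathbb Ee^{-|Q-M|/10}=10\rho(Q).$$

So either $\rho(Q)\ge\delta/20$, or $\delta/2\le\mathbb P(M>Q)\le3/4$. In the second case (F4) gives $\mathbb P(|M-Q|\le1)\ge c\delta/\sqrt n$. In both cases $\rho(Q)\ge c\delta/\sqrt n$.

*The effect of one term on the tail.* Let $\chi_0(x)=\operatorname{sign}(x)\Phi(-|x|)/\varphi(x)$. This function is odd and $|\chi_0|\le1.3$. For Lipschitz $u$ it satisfies $\mathbb Eu(g)-u(0)=\mathbb E[u'(g)\chi_0(g)]$. With $J$ the first maximizing index in $M$, we get

$$\delta-\mathbb P(M_i+\zeta>Q)=\mathbb E[\lambda(Q-M)X_{iJ}\chi_0(g_i)]=\rho(Q)\,b_i,\qquad b_i=\tilde{\mathbb E}[X_{iJ}\chi_0(g_i)].$$

Here $\tilde{\mathbb E}$ refers to the law with density $\lambda(Q-M)/\rho(Q)\le1/\rho(Q)$ with respect to $\gamma$. In particular $|b_i|\le1.3$.

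For a unit vector $\theta\in\mathbb R^n$, put $H_j=\sum_i\theta_iX_{ij}\chi_0(g_i)$. Hoeffding's lemma gives $\mathbb Ee^{sH_j}\le e^{s^2}$. By Jensen's inequality, for $s>0$,

$$s\sum_i\theta_ib_i\le s\,\tilde{\mathbb E}\max_jH_j\le\ln(N/\rho(Q))+s^2.$$

Optimizing over $s$ and $\theta$ yields $\sum_ib_i^2\le4\ln(N/\rho(Q))\le C\ln(Nn/\delta)$.

*The effect of one term on the quantile.* We have $|M-M_i|\le|g_i|$, and $g_i$ is independent of $M_i$. Hence $\rho(Q)\le\rho_i(Q)\,\mathbb Ee^{|g_i|/10}\le2\rho_i(Q)$. Also $\rho_i(x)\ge\rho_i(Q)e^{-|x-Q|/10}$. The integral of $\rho_i$ over the interval between $Q$ and $Q_i$ is $\rho(Q)|b_i|$. Therefore

$$5\big(1-e^{-|Q-Q_i|/10}\big)\le|b_i|,$$

which gives $|Q-Q_i|\le3|b_i|\le4$.

Now let $X$ be random. By (F7), with probability at least $1-\eta$,

$$|Q-\mathbb EQ|\le r_0,\qquad r_0=C\ln(Nn/\delta)\le Cr.$$

Averaging over $X$, the unconditional quantiles satisfy

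$$q_{\delta+\eta}(M+\zeta)\le\mathbb EQ+r_0,\qquad q_{\delta-2\eta}(M+\zeta)\ge\mathbb EQ-r_0.\tag{8}$$

For each $X$, Theorem 1 couples $U$ with $M$ within $Cr$, with failure probability at most $\eta$. Likewise $\mathbb P(|\zeta|>Cr)\le\eta$. By (7), both $q_{\delta'}(U|X)$ and $Q$ are within $Cr$ of $q_\delta(M|X)$.

Finally, Theorem 1 applied unconditionally to the vectors $\sigma_iX_i$ couples $U$ with $\max_jZ_j$. So $M+\zeta$ can be coupled with $\max_jZ_j$ within $Cr$, with failure probability at most $3\eta$. By (7) and (8), $|\mathbb EQ-q_\delta(\max_jZ_j)|\le Cr$. Combining these estimates proves the lemma. □

Let $D_n^\circ$ be the uniform deviation when the unlabeled examples keep their distribution, but the labels are independent fair signs.

**Theorem 3** *Let $F$ be countable with VC dimension at most $d$, where $1\le d\le n$. Let $P$ be arbitrary, let $0<\delta\le1/2$, and put*

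$$\Delta=C\,\frac{d\ln^2(en/d)\ln(n/\delta)}n.$$

*(a) With probability at least $1-\delta/n$,*

$$\big|q_\delta(\bar R_n|S)-q_\delta(D_n)\big|\le\Delta\qquad\text{and}\qquad\big|\tfrac12q_\delta(R_n|S)-q_\delta(D_n^\circ)\big|\le\Delta.$$

*(b) With probability at least $1-\delta$, every $f\in F$ satisfies*

$$\epsilon(f)\le\hat\epsilon(f)+\min\big\{q_\delta(\bar R_n|S),\ \tfrac12q_\delta(R_n|S)\big\}+\Delta.$$

**Proof.** Take $F_0$ and $T$ from the proof of Theorem 2. They do not depend on the labels. Let $N=|F_0|$ and $r=d\ln^2(en/d)\ln(1/\eta)$. Consider the two families of vectors

$$X_i=\big(\epsilon(f)-\ell_f(x_i,y_i)\big)_{f\in F_0},\qquad X_i'=\big(f(x_i)/2\big)_{f\in F_0}.$$

Let $U,Z$ and $U',Z'$ be the corresponding objects of Lemma 5. Put $z=q_\delta(\max_fZ_f)$ and $z'=q_\delta(\max_fZ'_f)$.

Since $\ell_f=(1-yf(x))/2$, a comparison of covariances shows that $Z'$ has the law of $Z+g\mu$. Here $g$ is a standard Gaussian independent of $Z$, and $\mu_f=\sqrt n\,\mathbb E[yf(x)]/2$. For fair labels $\mu=0$. Theorem 1, (6) and (7) therefore give, for $|\delta'-\delta|\le10\eta$,

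$$|q_{\delta'}(nD_n)-z|\le Cr,\qquad|q_{\delta'}(nD_n^\circ)-z'|\le Cr.\tag{9}$$

Call the sample *good* if the conclusion of Lemma 5 holds for both families, $T\le Cr$, and

$$\max_{f\in F_0}|\hat\epsilon(f)-\epsilon(f)|\le\sqrt{\ln(2N/\eta)/(2n)}.$$

By Lemma 5, (6) and Hoeffding's inequality, the sample is good with probability at least $1-4\eta$. We always have

$$|nR_n/2-U'|\le T,\qquad|n\bar R_n-U|\le2T+\Big|\sum_i\sigma_i\Big|\max_{f\in F_0}|\hat\epsilon(f)-\epsilon(f)|.$$

Also $|\sum_i\sigma_i|\le\sqrt{2n\ln(2/\eta)}$, except with probability $\eta$. On a good sample it follows that

$$|q_\delta(n\bar R_n|S)-z|\le Cr,\qquad|q_\delta(nR_n/2\,|S)-z'|\le Cr.\tag{10}$$

Together, (9) and (10) prove (a).

For (b), we first compare $z$ with $z'$. For real $u,u'$ we have $\frac12(\Phi(u)+\Phi(u'))\le\max\{\Phi(\frac{u+u'}2),\frac12\}$. So (F5) implies, for every closed convex set $A$ and every vector $v$,

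$$\tfrac12\big(\mathbb P(Z+v\in A)+\mathbb P(Z-v\in A)\big)\le\max\{\mathbb P(Z\in A),\tfrac12\}.$$

This is trivial if either probability on the left is zero. Averaging over $v=g\mu$ shows that $\mathbb P(Z\in A)\ge\mathbb P(Z'\in A)$ whenever the latter exceeds $1/2$. Hence $q_{\delta-\eta}(\max_fZ_f)\le q_{\delta-\eta}(\max_fZ'_f)$, and (7) gives $z\le z'+C$.

By (9), $nD_n\le z+Cr$ with probability at least $1-\delta+4\eta$. With probability at least $1-\delta$ the sample is also good, and then (10) yields (b). □

A VC penalty that is valid for all distributions at confidence $1-\delta$ is at least $q_\delta(D_n)$ and at least $q_\delta(D_n^\circ)$. By part (a), the bound in part (b) therefore exceeds it by at most $2\Delta$, with probability at least $1-\delta/n$. The factor $\sqrt2$ in the comparison of [17] has become $1$, and there is no separate confidence term of order $n^{-1/2}$. The centered penalty does more: it matches, up to $\Delta$, the best deterministic penalty that could be chosen with full knowledge of $P$.

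## 5 The Remaining Slack

Two examples show that the couplings cannot be improved by more than their logarithmic factors.

1. Let the centers $c_j$ be all sign vectors that equal $+1$ outside the first $d\le n$ coordinates, so that $N=2^d$. Then $\mathbb E\max_j\langle\sigma,c_j\rangle=d$, whereas $\mathbb E\max_j\langle g,c_j\rangle=d\sqrt{2/\pi}$. Every coupling has mean error at least $d/5$. Thus the factor $\kappa$ in Theorem 1 is necessary.

2. Give $d$ points mass $1/(100n)$ each, put the remaining mass on one more point, and label all points $+1$. Let $F$ take arbitrary values on the first $d$ points and the value $+1$ on the last. Then $nD_n\le d/100$ always, while $\mathbb E\sup_f\sqrt nB_f\ge d\sqrt{0.0099/(2\pi)}>0.039\,d$. Thus an error of order $d/n$ is necessary in Theorem 2.

We have not shown that the factor $\ln(e+n/\kappa)$ is needed, or that the product $t\kappa$ in Theorem 1 cannot be replaced by $t+\kappa$. When the variances are bounded below and only the Kolmogorov distance matters, the bounds of [3, 11] are sharper by logarithmic factors than what Theorem 1 implies. Our absolute constants are large and have not been optimized. Finally, Theorem 3 concerns statistical accuracy only, and does not reduce the computational cost of evaluating Rademacher penalties.
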